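# The Storage Cost of Measurement Reuse in One-Measurement SPSA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much one-measurement Simultaneous Perturbation Stochastic Approximation (SPSA) can gain from past measurements under a given storage budget. The objectives are strongly convex quadratics in dimension $p\to\infty$, whose Hessian entries above the diagonal have Euclidean norm at most $h$. The noise is Gaussian with variance $\sigma^2$. The perturbations are independent Bernoulli vectors with preassigned sizes at most $\bar c$. We allow any algorithm that stores $R$ bits per such Hessian entry and whose iterates stay in the unit ball and converge in time-averaged mean square. Its worst-case mean square error after $n\gg p$ measurements is at least

$$(1-o(1))\,\frac pn\,\min_{0<c\le\bar c}\Big(\frac{\sigma^2}{c^2}+c^2h^24^{-R}\Big).$$

An algorithm with a quantized critic attains this value when $n\gg p^3$ and $\log n=o(p)$. In this setting, no form of reuse with $o(p^2)$ bits improves to leading order on subtracting a running average. Two-measurement SPSA avoids the second term using $O(p\log n)$ bits.

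## 1 INTRODUCTION

SPSA minimizes an objective $L$ from noisy measurements at randomly perturbed parameter values. The algorithm of (Spall 1992), called SPSA2-2R below, uses two measurements per update, and that of (Spall 1997) uses one. The asymptotic covariance of the latter contains a term proportional to $L^2(\theta^*)$. The algorithm SPSA2-1UR of (Abdulla and Bhatnagar 2006) removes this term by storing the previous measurement and subtracting it, but the noise variance is doubled. That paper closes by asking whether an average of past measurements can lower the factor 2, and whether a regression 'critic' can speed up the descent.

Both devices have since been studied. The same subtraction is analyzed as residual feedback in (Zhang et al. 2022) and (Ye and Chang 2025). Filtered or averaged baselines appear in (Chen, Tang, and Li 2022), (Qiu et al. 2025) and (Lauand and Meyn 2026), and regression on past measurements in (Chen and Ren 2025). For exact measurements, the filter of Lauand and Meyn leaves a covariance of order $c^2$, where $c$ is the perturbation size. These works concern particular algorithms. We know of no earlier bound that covers every way of reusing measurements within a storage budget.

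Memory lower bounds are known for regression (Sharan, Sidford, and Valiant 2019; OpenAI 2026) and first-order convex optimization (Marsden et al. 2022; Menart, Nikolov, and Shamir 2026). The work closest to ours in method is (Wu, Wang, and Deng 2026) on streaming mean estimation. It bounds the Fisher information of a finite state, as (Barnes, Han, and Özgür 2020) does for a message. These results give orders of magnitude, which cannot settle a question about a factor of 2. Exact constants are obtained in (Zhu and Lafferty 2014), but there only the final answer is compressed.

Here we find the exact constant when storage is limited at every epoch. Section 2 constructs an algorithm. Section 3 proves the matching lower bound, which is the main result. Sections 4 and 5 compare with SPSA2-1UR and SPSA2-2R.

Fix $\sigma,h,\bar c>0$ and $R\in[0,\infty)$. Limits are taken as $p\to\infty$, and $C$ denotes constants that depend only on these four numbers. Let $D=p(p-1)/2$, and identify $\mathbb R^D$ with the symmetric matrices having zero diagonal. For such a matrix, $\|W\|$ is the operator norm, and

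$$|W|^2=\sum_{i<j}W_{ij}^2,\qquad q_W(\Delta)=\sum_{i<j}W_{ij}\Delta_i\Delta_j .$$

The class $\mathcal L_p$ consists of the objectives

$$L(\theta)=b+\tfrac12(\theta-\theta^*)^TH(\theta-\theta^*),\qquad |b|\le1,\quad\|\theta^*\|\le1,\quad I\preceq H\preceq2I,\quad|H^\circ|\le h,$$

where $H^\circ$ is the off-diagonal part of $H$.

An *$m$-bit algorithm* has states $S_k\in\{0,1\}^m$, with $S_0$ fixed. At epoch $k=1,\dots,n$ it computes $\theta_k$ from $S_{k-1}$ and then receives $\Delta_k$ and

$$y_k=L(\theta_k+c_k\Delta_k)+\epsilon_k .$$

It computes $S_k$ from $(S_{k-1},\Delta_k,y_k)$, and its output $\hat\theta$ from $S_n$. These maps are arbitrary measurable functions, which may depend on $k,n,p$ and on a random seed $\omega$. Past measurements and perturbations are available only through the state.

**Assumption 1** *The $\Delta_k$ are uniform on $\{\pm1\}^p$ and the $\epsilon_k$ are $N(0,\sigma^2)$. These variables and $\omega$ are mutually independent. The sizes $c_k\in(0,\bar c]$ are deterministic, and $\|\theta_k\|\le1$.*

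**Assumption 2** *With $u_k=\theta_k-\theta^*$, we have $\sup_{L\in\mathcal L_p}n^{-1}\sum_{k=1}^nE\|u_k\|^2\to0$.*

Assumption 1 is in force throughout. Assumption 2 requires the iterates to converge but prescribes no rate. Corollary 2 gives a form of the lower bound without it.

Expanding a measurement gives

$$y_k=\big(b+\tfrac12c_k^2\operatorname{tr}H\big)+\tfrac12u_k^THu_k+c_k\Delta_k^THu_k+c_k^2q_{H^\circ}(\Delta_k)+\epsilon_k. \tag{1}$$

Given the past, the last three terms are centered and uncorrelated. The term $c_k^2q_{H^\circ}(\Delta_k)$ has variance $c_k^4|H^\circ|^2$. A second measurement along $-\Delta_k$ would cancel it. The question is how much of it can be cancelled from memory, and the answer is expressed by

$$V(R)=\min_{0<c\le\bar c}\Big(\frac{\sigma^2}{c^2}+c^2h^24^{-R}\Big). \tag{2}$$

## 2 ALGORITHM SPSA2-1CR

The letter 'C' stands for 'critic'. The algorithm learns $H^\circ$ one piece at a time and compresses each piece before starting the next. Workspace is reused in a similar way in (Wu, Wang, and Deng 2026).

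We use the following result of (Rogers 1963): for fixed $R>0$, the unit sphere of $\mathbb R^p$ can be covered by $2^{(R+o(1))p}$ balls of radius $2^{-R}$. We call their centers codewords.

**Algorithm 1 (SPSA2-1CR)** *Let $c_k=c$ be the minimizer in (2).*

1. *Baseline. Set $\bar y_1=0$. At every epoch, let $\bar y_{k+1}$ be the projection of $\bar y_k+(y_k-\bar y_k)/k$ onto $[-1-c^2p,\,1+c^2p]$.*

2. *Critic. If $R=0$, set $n_0=1$ and $\hat W=0$. Otherwise let $N=\lceil\sqrt{np}\,\rceil$ and $n_0=1+N\lceil D/p\rceil$. Split the pairs $i<j$ into $\lceil D/p\rceil$ sets of size at most $p$. After epoch 1, give each set $\mathcal I$ its own $N$ consecutive epochs. Start from $w_1=0$. At the $t$-th of these epochs, say $k$, let $w_{t+1}$ be the projection of*
$$w_t+\frac1t\Big(\frac{y_k-\bar y_k}{c^2}\,(\Delta_{k,i}\Delta_{k,j})_{(i,j)\in\mathcal I}-w_t\Big)$$
*onto the ball of radius $h$. For the final vector $w$, padded with zeros if necessary, retain only $|w|$ and the index of a codeword $v$ within $2^{-R}$ of $w/|w|$ (any codeword if $w=0$). The entries of $\hat W$ on $\mathcal I$ are those of $|w|v$.*

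3. *Descent. Keep $\theta_k=0$ for $k\le n_0+1$. For $k>n_0$, let $\theta_{k+1}$ be the projection of $\theta_k-G_k/(k-n_0)$ onto the unit ball, where*
$$G_{k,l}=\frac{y_k-\bar y_k-c^2q_{\hat W}(\Delta_k)}{c\,\Delta_{k,l}},\qquad1\le l\le p.$$

*The output is $\theta_{n+1}$. Every stored real number is rounded toward zero to a multiple of $n^{-10}$.*

For $R=0$, this is projected SPSA2-1UR with the stored measurement replaced by a running average.

**Theorem 1** *Suppose $n/p\to\infty$ if $R=0$, and $n/p^3\to\infty$ if $R>0$. Then Algorithm 1 satisfies Assumption 2, and*

$$\sup_{L\in\mathcal L_p}E\|\theta_{n+1}-\theta^*\|^2\le(V(R)+o(1))\,p/n .$$

*It uses $O(p\log n)$ bits if $R=0$, and $(R+o(1))D+O(p\log n)$ bits otherwise.*

*Proof:* The state consists of $O(p)$ rounded numbers and the codeword indices, which gives the storage bounds. Rounding changes each one-step inequality below by $O(n^{-8})$. These inequalities are multiplied by at most $n^2$ and summed at most $n$ times, so we omit the rounding terms. Note that $n_0=o(n)$. All bounds are uniform in $L$.

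Let $e_k=E\|u_k\|^2\le4$ and $\zeta_k=\bar y_k-b-\frac12c^2\operatorname{tr}H$. Since $(\frac12u_k^THu_k)^2\le4\|u_k\|^2$, equation (1) and convexity give

$$E\zeta_{k+1}^2\le(1-1/k)E\zeta_k^2+4e_k/k+C/k^2 .$$

Hence

$$E\zeta_{k+1}^2\le\frac4k\sum_{j\le k}e_j+\frac{C(1+\log k)}k\le C. \tag{3}$$

In step 2, the vector being averaged has conditional mean $H^\circ_{\mathcal I}$. By (3), its second moment is at most $Cp$. Thus

$$E|w_{t+1}-H^\circ_{\mathcal I}|^2\le(1-1/t)^2E|w_t-H^\circ_{\mathcal I}|^2+Cp/t^2,$$

and the final mean square error is at most $Cp/N$. The concatenation $\tilde W$ of the final vectors therefore satisfies $E|\tilde W-H^\circ|^2\le Cp^2/N\to0$. Since $|\hat W-\tilde W|\le2^{-R}|\tilde W|$, we obtain

$$E|\hat W-H^\circ|^2\le h^24^{-R}+o(1).$$

This also holds for $R=0$.

In step 3, $G_k$ has conditional mean $Hu_k$, and (1) gives

$$E\|G_k\|^2\le p\big(V(R)+o(1)+Ce_k+CE\zeta_k^2\big). \tag{4}$$

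Put $t=k-n_0$. As $H\succeq I$, we have $e_{k+1}\le(1-2/t)e_k+t^{-2}E\|G_k\|^2$. Multiplying by $t(t-1)$ and summing yields

$$T(T-1)\,e_{n_0+T+1}\le\sum_{t=2}^TE\|G_{n_0+t}\|^2 . \tag{5}$$

By (3) and (4), each summand is at most $Cp$, so $e_{n_0+T+1}\le Cp/(T-1)$. Thus $e_k\to0$ uniformly over $k\ge n_1$, where $n_1=n_0+\lceil\sqrt{np}\,\rceil+2=o(n)$. This proves Assumption 2.

By (3), also $E\zeta_k^2\to0$ uniformly over $k\ge\sqrt{nn_1}$. Substituting (4) into (5) with $T=n-n_0$ completes the proof. □

## 3 LOWER BOUND

**Theorem 2** *Suppose $n/p\to\infty$ and $m\le(R+o(1))D$. Every sequence of $m$-bit algorithms satisfying Assumptions 1 and 2 has*

$$\liminf_{p\to\infty}\ \frac np\sup_{L\in\mathcal L_p}E\|\hat\theta-\theta^*\|^2\ \ge\ V(R).$$

A rate–distortion argument would suffice for algorithms that only subtract a stored prediction. A general algorithm can also keep old data and correct them later, or change the part of the Hessian that it remembers. We therefore group the epochs into blocks of length $\kappa p$, with $\kappa$ large. A block is too short to reveal much about the $D$ Hessian entries. Yet its perturbations contain $\kappa p^2$ random bits, far more than the state can hold.

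### 3.1 The Information in One Measurement

Fix $\delta\in(0,1/2)$. Let $s^2=(1-\delta)h^2/D$ and $\lambda_p=5h/\sqrt p$. In this section, $W$ has the law $N(0,s^2I_D)$ conditioned on

$$|W|\le h,\qquad\|W\|\le\lambda_p .$$

The unconditioned matrix has operator norm $(2+o(1))s\sqrt p$ in probability, so this event has probability tending to 1. For large $p$, the density of $W$ is thus at most twice the Gaussian density. Define

$$d=(1-\delta)^2e^{-2\delta}h^24^{-R/(1-\delta)},\qquad V_\delta=\min_{0<c\le\bar c}(\sigma^2/c^2+c^2d).$$

Then $V_\delta\to V(R)$ as $\delta\to0$.

Let $Y$ take at most $2^m$ values and have any joint law with $W$. Let $U\subset\mathbb R^D$ be a fixed subspace of dimension at most $\delta D$, and let $W_U$ be the projection of $W$ onto it. The $o(1)$ terms in Lemmas 1–3 are uniform over $Y$, $U$, the perturbation sizes and the maps involved.

The first lemma uses a variant of the pinning argument of (Montanari 2008).

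**Lemma 1** *There is a $\sigma$-algebra $\mathcal G$ with $\sigma(Y,W_U)\subset\mathcal G\subset\sigma(Y,W)$ such that $\Gamma=W-E(W|\mathcal G)$ and $\Sigma=\operatorname{Cov}(W|\mathcal G)$ satisfy*

$$E\operatorname{tr}\Sigma^2=o(1),\qquad P(|\Gamma|^2\le d)=o(1).$$

*Proof:* Start with $\mathcal G_0=\sigma(Y,W_U)$. Let $\Sigma_i=\operatorname{Cov}(W|\mathcal G_i)$, a $D\times D$ matrix, and let $v_i$ be a measurably chosen unit eigenvector for its largest eigenvalue. Form $\mathcal G_{i+1}$ by adjoining $\lfloor p\langle v_i,W\rangle\rfloor$. The law of total variance gives

$$E\operatorname{tr}\Sigma_i-E\operatorname{tr}\Sigma_{i+1}\ \ge\ E\,v_i^T(\Sigma_i-\Sigma_{i+1})v_i\ \ge\ E\|\Sigma_i\|-p^{-2}.$$

All the traces lie in $[0,h^2]$. Hence some $i<p$ has $E\|\Sigma_i\|\le h^2/p+p^{-2}$. Take $\mathcal G=\mathcal G_i$. The first claim follows from $\operatorname{tr}\Sigma^2\le h^2\|\Sigma\|$.

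We have $\mathcal G=\sigma(Y',W_U)$, where $Y'$ takes at most $2^m(2hp+2)^p\le2^{(R+o(1))D}$ values. Write $E(W|\mathcal G)=f(Y',W_U)$. The event $|\Gamma|^2\le d$ is contained in the union, over the values $y'$, of the events $|W-f(y',W_U)|^2\le d$. This union depends on $W$ alone, so it suffices to bound its Gaussian probability.

Let $W_\perp=W-W_U$ and $D'=D-\dim U\ge(1-\delta)D$. Under the Gaussian law, $W_\perp$ is independent of $W_U$, and $|W_\perp|^2\ge(1-\delta)s^2D'$ with probability $1-o(1)$. On that set, the density of $W_\perp$ is at most $(2\pi s^2e^{1-\delta})^{-D'/2}$. A ball of radius $\sqrt d$ in $\mathbb R^{D'}$ has volume at most $(2\pi ed/D')^{D'/2}$. So the probability of the union is at most

$$o(1)+2^{(R+o(1))D}\Big(\frac{de^\delta}{s^2D'}\Big)^{D'/2}\le o(1)+2^{o(D)}e^{-\delta D'/2}=o(1).\qquad\square$$

We need two elementary facts, proved in the appendices. First, let the laws $P,Q$ have total variation distance at most $\tau$, and let $E\|X\|^4\le K$ under both. Then for every $\sigma$-algebra $\mathcal A$,

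$$E_P\|E_P(X|\mathcal A)\|^2\le E_Q\|E_Q(X|\mathcal A)\|^2+7\sqrt{K\tau}. \tag{6}$$

Second, for fixed $\Gamma\in\mathbb R^D$ and uniform $\Delta\in\{\pm1\}^p$,

$$\big|Ee^{itq_\Gamma(\Delta)}-e^{-t^2|\Gamma|^2/2}\big|\le C|t|^3\|\Gamma\|\,|\Gamma|^2. \tag{7}$$

The next lemma shows that the unknown part of the Hessian acts as additional Gaussian noise. Its use of two independent copies follows (Diaconis and Freedman 1984).

**Lemma 2** *Let $(\Delta,\epsilon)$ be distributed as in Assumption 1, independently of $(W,Y)$. Let $0<c\le\bar c$ and $z=c^2q_W(\Delta)+\epsilon$. Then*

$$c^2E\big[E(\epsilon\,|\,Y,W_U,\Delta,z)^2\big]\le\sigma^4/V_\delta+o(1).$$

*Proof:* Replacing $\sigma(Y,W_U)$ by $\mathcal G$ can only increase the left side. We may then replace $z$ by $z'=c^2q_\Gamma(\Delta)+\epsilon$. We compare $z'$ with $\bar z=c^2|\Gamma|\xi+\epsilon$, where $\xi$ is an independent standard normal variable. Let

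$$\varphi(t)=E(e^{itq_\Gamma(\Delta)}\,|\,\mathcal G,\Delta),\qquad\bar\varphi(t)=E(e^{-t^2|\Gamma|^2/2}\,|\,\mathcal G).$$

Let $\Gamma'$ be a conditionally independent copy of $\Gamma$ given $\mathcal G$, independent of $\Delta$. Both $\Gamma$ and $\Gamma-\Gamma'$ have Euclidean norm at most $2h$ and operator norm at most $2\lambda_p$. Expanding the square and applying (7) gives

$$\begin{aligned}E|\varphi(t)-\bar\varphi(t)|^2&\le E\big[e^{-t^2|\Gamma-\Gamma'|^2/2}-e^{-t^2(|\Gamma|^2+|\Gamma'|^2)/2}\big]+C|t|^3\lambda_p\\&\le t^2E|\langle\Gamma,\Gamma'\rangle|+C|t|^3\lambda_p .\end{aligned}$$

Here $E\langle\Gamma,\Gamma'\rangle^2=E\operatorname{tr}\Sigma^2=o(1)$.

Write $\epsilon=\epsilon'+\epsilon''$ with independent $N(0,\sigma^2/2)$ summands. Let $f$ and $\bar f$ be the conditional densities of $z'-\epsilon'$ and $\bar z-\epsilon'$ given $(\mathcal G,\Delta)$. Their Fourier transforms are $\varphi(c^2t)e^{-\sigma^2t^2/4}$ and $\bar\varphi(c^2t)e^{-\sigma^2t^2/4}$. Plancherel's identity gives $E\int(f-\bar f)^2=o(1)$. Both variables have bounded second moments, so for every $T>0$,

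$$E\int|f-\bar f|\le\Big(2T\,E\int(f-\bar f)^2\Big)^{1/2}+C/T^2 .$$

It follows that the laws of $(Y',W_U,\Delta,\epsilon',z')$ and $(Y',W_U,\Delta,\epsilon',\bar z)$ are at total variation distance $o(1)$.

In both models, the conditional mean of $\epsilon$ given $\mathcal G$, $\Delta$ and the measurement is twice that of $\epsilon'$, by symmetry. Applying (6) to $\epsilon'$, and then conditioning further on $\Gamma$, gives

$$E\big[E(\epsilon|\mathcal G,\Delta,z')^2\big]\le E\big[E(\epsilon|\mathcal G,\Delta,\bar z)^2\big]+o(1)\le E\frac{\sigma^4}{\sigma^2+c^4|\Gamma|^2}+o(1).$$

By Lemma 1, this is at most $\sigma^4/(\sigma^2+c^4d)+o(1)$. Multiplying by $c^2$ proves the claim. □

### 3.2 The Information Retained from a Block

Fix a positive integer $\kappa$ and let $B=\kappa p$. Write $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. The next bound holds even though $W$ is revealed in full once the block has been compressed.

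**Lemma 3** *Let $(\Delta_j,\epsilon_j,c_j)_{j\le B}$ be as in Assumption 1, independent of $(W,Y)$, and let $z_j=c_j^2q_W(\Delta_j)+\epsilon_j$. Let $M$ be a function of $Y$ and $(\Delta_j,z_j)_{j\le B}$ with at most $2^m$ values. Then $X=(Bp)^{-1/2}\sum_jc_j\Delta_j\epsilon_j$ satisfies*

$$\|E(X\,|\,M,Y,W)\|_{L^2}\le\sigma^2\big(V_\delta^{-1/2}+C_\delta\kappa^{-1/4}\big)+o(1),$$

*where $C_\delta$ does not depend on $\kappa$.*

*Proof:* Partition $\{1,\dots,p\}$ into $J=\lceil4/\delta\rceil$ groups of size at most $\lceil p/J\rceil$. Fix a group $A$, and let $\Delta^A=(\Delta_{j,l})_{j\le B,\,l\in A}$. Define

$$r_j=c_j^2\sum_{l<l',\ \ l,l'\notin A}W_{ll'}\Delta_{j,l}\Delta_{j,l'}+\epsilon_j .$$

Let $\mathcal F$ be generated by $Y$, the entries of $W$ having an index in $A$, the $\Delta_{j,l}$ with $l\notin A$, and $r_1,\dots,r_B$. Three properties follow from the construction:

- $M$ is determined by $\mathcal F$ and $\Delta^A$.
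- The noise vector $\epsilon$ is determined by $\mathcal F$ and $W$.
- $\Delta^A$ is independent of $(\mathcal F,W)$.

For $l\in A$, put $\alpha_{jl}=E(\Delta_{j,l}|M,\mathcal F)$. By these properties, $\alpha_{jl}=E(\Delta_{j,l}|M,\mathcal F,W)$, and

$$\sqrt{Bp}\;E(X_l\,|\,M,\mathcal F,W)=\sum_jc_j\alpha_{jl}\epsilon_j . \tag{8}$$

The entries of $\Delta^A$ are independent uniform signs given $\mathcal F$. As in (Impagliazzo, Moore, and Russell 2014), Pinsker's inequality and subadditivity of entropy give

$$\sum_{j\le B,\,l\in A}E\alpha_{jl}^2\le2\sum_{j\le B,\,l\in A}I(\Delta_{j,l};M|\mathcal F)\le2I(\Delta^A;M|\mathcal F)\le2m, \tag{9}$$

where $I(\cdot\,;\cdot|\mathcal F)$ is conditional mutual information in nats.

Split $\epsilon_j=\hat\epsilon_j+\tilde\epsilon_j$, where $\hat\epsilon_j=E(\epsilon_j|\mathcal F,\epsilon_1,\dots,\epsilon_{j-1})$. We bound the two resulting parts of (8) separately.

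*The part containing $\hat\epsilon$.* This part is the conditional expectation of $\sum_jc_j\Delta_{j,l}\hat\epsilon_j$ given $(M,\mathcal F,W)$. Its second moment is therefore at most $\sum_jc_j^2E\hat\epsilon_j^2$.

Fix $j$. Let $U$ be spanned by the coordinate directions having an index in $A$ and by the vectors $(\Delta_{i,l}\Delta_{i,l'})_{l<l'}$ for $i\ne j$. For large $p$,

$$\dim U\le(p-1)\lceil p/J\rceil+B\le\delta D .$$

Moreover,

$$\sigma(\mathcal F,\epsilon_1,\dots,\epsilon_{j-1})\subset\sigma\big((\Delta_i,\epsilon_i)_{i\ne j},\,Y,\,W_U,\,\Delta_j,\,z_j\big).$$

The variables $(\Delta_i,\epsilon_i)_{i\ne j}$ are independent of $(W,Y,\Delta_j,\epsilon_j)$, and conditioning on them fixes $U$. Lemma 2 thus gives $c_j^2E\hat\epsilon_j^2\le\sigma^4/V_\delta+o(1)$. Summed over all $p$ coordinates, the second moments of these parts are at most

$$Bp\,(\sigma^4/V_\delta+o(1)). \tag{10}$$

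*The part containing $\tilde\epsilon$.* Given $\mathcal F$, the $\tilde\epsilon_j$ are orthogonal and are independent of the $\alpha_{jl}$. The second moment of this part is thus $\sum_jc_j^2E(\alpha_{jl}^2\nu_j)$, where $\nu_j=E(\tilde\epsilon_j^2|\mathcal F)\le E(\epsilon_j^2|\mathcal F)$. We have $E\nu_j^2\le3\sigma^4$ and $\alpha_{jl}^4\le\alpha_{jl}^2$. By Cauchy–Schwarz and (9), the sum over all groups and coordinates is at most

$$\bar c^2(2mJ)^{1/2}(3\sigma^4Bp)^{1/2}\le Bp\,\bar c^2\sigma^2\big(3(R+1)J/\kappa\big)^{1/2}, \tag{11}$$

since $m\le(R+1)p^2/2$ for large $p$.

For every group, $\sigma(M,Y,W)\subset\sigma(M,\mathcal F,W)$. Jensen's inequality in each coordinate, followed by Minkowski's inequality with (10) and (11), proves the lemma. □

### 3.3 Proof of Theorem 2

Take $b=0$ and $H=(1+\lambda_p)I+W$. Independently of $W$ and $\omega$, draw $\theta^*$ with independent coordinates of density $\sqrt p\cos^2(\pi\sqrt p\,x/2)$ on $|x|\le p^{-1/2}$. For large $p$, the objective lies in $\mathcal L_p$. Expectations now include this prior. We may assume $\|\hat\theta\|\le1$.

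*Reduction to blocks.* We follow the proof of the van Trees inequality (Gill and Levit 1995). Let $\Lambda_0$ be the gradient of the log prior density of $\theta^*$, so that $E\|\Lambda_0\|^2=\pi^2p^2$. Given $(W,\omega)$, the log joint density of $\theta^*$ and the data has $\theta^*$-gradient

$$\Lambda=\Lambda_0-\sigma^{-2}\sum_{k=1}^nH(u_k+c_k\Delta_k)\epsilon_k .$$

Integration by parts gives $E[(\hat\theta-\theta^*)^T\Lambda]=p$.

Divide the epochs into blocks of length $B$, the last possibly shorter. Let $\Xi_i$ be the contribution of block $i$ to $\Lambda$. Let $Y_i$ and $M_i$ be the states just before and just after that block, and put

$$\mathcal A_i=\sigma(W,\theta^*,\omega,Y_i,M_i),\qquad\Psi_i=E(\Xi_i|\mathcal A_i).$$

By the Markov property, $\Psi_i$ is also the conditional mean of $\Xi_i$ given $(W,\theta^*,\omega)$ and the states at all block boundaries. It has mean zero given $(W,\theta^*,\omega,Y_1,\dots,Y_i)$. Hence $\Lambda_0,\Psi_1,\Psi_2,\dots$ are orthogonal. Since $\hat\theta$ depends only on $S_n$ and $\omega$, Cauchy–Schwarz gives

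$$p^2\le E\|\hat\theta-\theta^*\|^2\Big(\pi^2p^2+\sum_iE\|\Psi_i\|^2\Big). \tag{12}$$

An incomplete block contributes at most $CBp=o(np)$ to the sum. For a complete block, let $X=(Bp)^{-1/2}\sum_kc_k\Delta_k\epsilon_k$, with $k$ ranging over the block. Since $\|u_k\|\le2$,

$$\|\Psi_i\|_{L^2}\le\sigma^{-2}(1+2\lambda_p)\Big(\sqrt{Bp}\,\|E(X|\mathcal A_i)\|_{L^2}+2\sigma\sqrt B\Big). \tag{13}$$

*Removing the motion of the iterates.* Define

$$z_k=y_k-\tfrac12(1+\lambda_p)\|u_k+c_k\Delta_k\|^2=c_k^2q_W(\Delta_k)+\mu_k+\epsilon_k,$$

where $\mu_k=c_k\Delta_k^TWu_k+\frac12u_k^TWu_k$. Given $(\theta^*,\omega,Y_i)$, the iterates and measurements in the block can be recovered successively from the pairs $(\Delta_k,z_k)$. Thus $M_i$ is a function of these variables that does not involve $W$.

Let $\eta_i=\sum_kE\mu_k^2$, summed over the block. We have

$$E\mu_k^2\le(\bar c^2+1)\lambda_p^2E\|u_k\|^2,\qquad E\mu_k^4\le C\lambda_p^4,\qquad B\lambda_p^2=25h^2\kappa .$$

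So $\eta_i\le C\kappa$. By Assumption 2, the average of $\eta_i$ over the complete blocks tends to zero.

Let $P$ be the law of $(W,\theta^*,\omega,Y_i,(\Delta_k,z_k)_k)$. Let $Q$ be the law obtained by setting $\mu_k=0$ within the block. The chain rule gives $\mathrm{KL}(P\|Q)=\eta_i/(2\sigma^2)$, so the total variation distance is at most $\sqrt{\eta_i}/(2\sigma)$. On this common space define

$$X'=(Bp)^{-1/2}\sum_kc_k\Delta_k\big(z_k-c_k^2q_W(\Delta_k)\big).$$

Under $P$, we have $\|X'-X\|\le\bar c(\sum_k\mu_k^2)^{1/2}$. Each coordinate of $X$ is centered Gaussian with variance at most $\bar c^2\sigma^2/p$. Under $Q$, the same is true of $X'$. Hence $E\|X'\|^4\le C\kappa^2$ under both laws.

Under $Q$, and conditionally on $(\theta^*,\omega)$, Lemma 3 applies to $X'$ with $Y=Y_i$ and $M=M_i$. Transferring its conclusion to $P$ by (6) gives

$$\|E(X|\mathcal A_i)\|_{L^2}\le\sigma^2\big(V_\delta^{-1/2}+C_\delta\kappa^{-1/4}\big)+o(1)+C\kappa^{1/2}\eta_i^{1/8}+\bar c\,\eta_i^{1/2}.$$

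For fixed $\kappa$, the last two terms tend to zero in mean square over the blocks. By (13),

$$\sum_iE\|\Psi_i\|^2\le np\Big[\big(V_\delta^{-1/2}+C_\delta\kappa^{-1/4}\big)^2+o(1)\Big].$$

Insert this into (12) and use $p^2=o(np)$. The worst-case error is at least the prior average, so

$$\liminf\ \frac np\sup_{L\in\mathcal L_p}E\|\hat\theta-\theta^*\|^2\ge\big(V_\delta^{-1/2}+C_\delta\kappa^{-1/4}\big)^{-2}.$$

Let $\kappa\to\infty$ and then $\delta\to0$. □

## 4 MINIMAX ERROR AND COMPARISON

Theorems 1 and 2 together give the exact trade-off.

**Corollary 1** *Let $\log n=o(p)$, with $n/p\to\infty$ if $R=0$ and $n/p^3\to\infty$ if $R>0$. Among algorithms with at most $(R+o(1))D$ bits that satisfy Assumptions 1 and 2, the smallest attainable limit of $(n/p)\sup_{\mathcal L_p}E\|\hat\theta-\theta^*\|^2$ is $V(R)$.*

When the iterate itself is the estimate, as in SPSA2-1UR, Assumption 2 can be dropped.

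**Corollary 2** *Let $n/p\to\infty$, $n'=o(n)$ and $m\le(R+o(1))D$. Under Assumption 1 alone,*

$$\liminf\ \max_{n'\le k\le n+1}\ \frac kp\sup_{L\in\mathcal L_p}E\|\theta_k-\theta^*\|^2\ge V(R).$$

*Proof:* Suppose the maximum stays below a number smaller than $V(R)$ along a subsequence. Use that bound for $k\ge\max(n',\sqrt{np})$, and use $\|u_k\|^2\le4$ for smaller $k$. Then Assumption 2 holds along the subsequence, and Theorem 2 with $\hat\theta=\theta_{n+1}$ gives a contradiction. □

Consider first SPSA2-1UR with constant $c$. At $\theta_k=\theta_{k-1}=\theta^*$, its gradient estimate has second moment $2p(\sigma^2/c^2+c^2|H^\circ|^2)$. The running average removes the factor 2. By Theorem 2 with $R=0$, the worst-case constant then cannot be lowered by any filter, matrix gain, stored window or critic that fits in $o(p^2)$ bits.

Next consider SPSA2-2R with projection, step-size $1/k$ and $c=\bar c$. Its gradient estimate has conditional mean $Hu_k$ and second moment $p(\sigma^2/(2\bar c^2)+E\|Hu_k\|^2)$. Apply the argument of (5) to its $\lfloor n/2\rfloor$ updates. For $n/p\to\infty$, the error is at most $(\sigma^2/\bar c^2+o(1))p/n$, using $O(p\log n)$ bits.

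Put $\rho=\bar c^2h2^{-R}/\sigma$. For equal numbers of measurements, the worst-case error of any algorithm covered by Theorem 2 asymptotically exceeds that of SPSA2-2R by a factor of at least

$$\frac{\bar c^2V(R)}{\sigma^2}=\begin{cases}2\rho,&\rho\ge1,\\[2pt]1+\rho^2,&\rho\le1.\end{cases} \tag{14}$$

This factor exceeds 1 for every finite $R$ and is arbitrarily large for small $\sigma$. Within the range $\rho\ge1$ we have $V(R)=2\sigma h2^{-R}$, so each additional bit per Hessian entry halves the error.

## 5 NUMERICAL EXAMPLE

Table 1 evaluates (2) and (14) for $\sigma=0.1$ and $\bar c=h=1$. The entries are limiting values from these formulas; no simulation was run.

Table 1: Optimal Error Constant and Storage

| Bits per entry, $R$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Optimal $c^2$ | 0.1 | 0.2 | 0.4 | 0.8 | 1 | 1 |
| $V(R)$ | 0.200 | 0.100 | 0.050 | 0.025 | 0.0139 | 0.0110 |
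| Factor (14) | 20 | 10 | 5 | 2.5 | 1.39 | 1.10 |

Here subquadratic storage costs a factor of 20 relative to the two-measurement constant. Coming within ten percent of that constant takes about five bits for each Hessian entry above the diagonal.

## 6 FUTURE DIRECTIONS

Independence of the perturbations is essential, since the pairs $\Delta,-\Delta$ escape the bound. Theorem 2 therefore does not cover Hadamard sequences. It would be useful to know how little dependence is enough to remove the storage cost.

Our proof also requires a fixed $\sigma>0$ and preassigned $c_k$. Exact measurements and data-dependent perturbation sizes remain open. Finally, the codeword search in Algorithm 1 is not computationally efficient, and for $R>0$ we have not determined the constant when $n=O(p^3)$.

## REFERENCES

Abdulla, M. S., and S. Bhatnagar. 2006. SPSA algorithms with measurement reuse. Technical Report IISc-CSA-TR-2006-8, Indian Institute of Science.

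Barnes, L. P., Y. Han, and A. Özgür. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* 21.

Chen, X., and Z. Ren. 2025. Regression-based single-point zeroth-order optimization. Preprint.

Chen, X., Y. Tang, and N. Li. 2022. Improve single-point zeroth-order optimization using high-pass and low-pass filters. In *International Conference on Machine Learning*.

de Jong, P. 1987. A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75:261–277.

Diaconis, P., and D. Freedman. 1984. Asymptotics of graphical projection pursuit. *Annals of Statistics* 12:793–815.

Gill, R. D., and B. Y. Levit. 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

Impagliazzo, R., C. Moore, and A. Russell. 2014. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics* 28:173–176.

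Lauand, C. K., and S. Meyn. 2026. Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing. arXiv:2612.16645.

Marsden, A., V. Sharan, A. Sidford, and G. Valiant. 2022. Efficient convex optimization requires superlinear memory. In *Conference on Learning Theory*.

Menart, M., A. Nikolov, and O. Shamir. 2026. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.

Montanari, A. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19:385–403.

OpenAI. 2026. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Qiu, J., Z. Xie, X. Yan, Y. Yang, and Y. Shu. 2025. Zeroth-order optimization is secretly single-step policy optimization. arXiv:2506.14460.

Rogers, C. A. 1963. Covering a sphere with spheres. *Mathematika* 10:157–164.

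Sharan, V., A. Sidford, and G. Valiant. 2019. Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544.

Spall, J. C. 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control* 37:332–341.

Spall, J. C. 1997. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica* 33:109–112.

Wu, Z., Z. Wang, and M. Deng. 2026. The cost of working memory in streaming mean estimation. arXiv:2610.39540.

Ye, H., and X. Chang. 2025. Can a one-point feedback zeroth-order algorithm achieve linear dimension dependent sample complexity? arXiv:2508.12228.

Zhang, Y., Y. Zhou, K. Ji, and M. M. Zavlanos. 2022. A new one-point residual-feedback oracle for black-box learning and control. *Automatica* 136.

Zhu, Y., and J. Lafferty. 2014. Quantized estimation of Gaussian sequence models in Euclidean balls. In *Advances in Neural Information Processing Systems*.

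## Appendix 1

We prove (6), assuming $\tau>0$. Let $\psi$ equal $E_P(X|\mathcal A)$ where this vector has norm at most $T$, and let $\psi=0$ elsewhere. Put $F=2\psi^TX-\|\psi\|^2$. Then

$$E_P\|E_P(X|\mathcal A)\|^2\le E_PF+K/T^2,\qquad E_QF\le E_Q\|E_Q(X|\mathcal A)\|^2 .$$

Couple $P$ and $Q$ so that they disagree with probability at most $\tau$. Since $|F|\le2T\|X\|+T^2$, Hölder's inequality gives

$$E_PF-E_QF\le4TK^{1/4}\tau^{3/4}+2T^2\tau .$$

Taking $T=(K/\tau)^{1/4}$ yields (6).

## Appendix 2

Inequality (7) is a standard form of the central limit theorem for quadratic forms (cf. de Jong 1987). We give the Lindeberg argument.

Replace the coordinates of $\Delta$ by independent standard normal variables, one at a time. The function $q_\Gamma(x)$ is affine in $x_i$, with slope $\sum_j\Gamma_{ij}x_j$. The third absolute moment of this slope is at most $C(\sum_j\Gamma_{ij}^2)^{3/2}$. The first two moments of the exchanged variables agree, so by Taylor's theorem the characteristic function changes in total by at most

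$$C|t|^3\sum_i\Big(\sum_j\Gamma_{ij}^2\Big)^{3/2}\le2C|t|^3\|\Gamma\|\,|\Gamma|^2 .$$

Let $\gamma_i$ be the eigenvalues of $\Gamma$, so that $\sum_i\gamma_i=0$ and $\sum_i\gamma_i^2=2|\Gamma|^2$. At a standard normal vector, $q_\Gamma$ has the law of $\frac12\sum_i\gamma_i(\xi_i^2-1)$, with independent standard normal $\xi_i$. Replace each summand by a centered normal variable of the same variance. This costs at most $C|t|^3\sum_i|\gamma_i|^3\le2C|t|^3\|\Gamma\|\,|\Gamma|^2$. The resulting sum is $N(0,|\Gamma|^2)$, which proves (7).
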